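# A MONITORED RESTART FRAMEWORK FOR ACCELERATED STEEPEST DESCENT WITHOUT MOMENTUM UNDER HESSIAN REGULARITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Safeguarded gradient methods try long steps, keep those that pass a descent test, and restart otherwise. Their guarantees are usually just those of the short fallback step. We prove that, when the Hessian is regular, monitored long steps can themselves supply the acceleration normally obtained from momentum. We give one deterministic step-size rule for unconstrained steepest descent. It needs only the Lipschitz constant of the gradient, and every step it takes satisfies the Armijo condition. For non-convex functions that are bounded below and have a Lipschitz Hessian, it finds an $\varepsilon$-stationary point in $\widetilde O(\varepsilon^{-7/4})$ evaluations. No choice of nonnegative step sizes improves this exponent, even with full knowledge of the objective. Both statements extend to Hölder Hessians, with a matching exponent. For convex quasi-self-concordant functions with a minimizer, including regularized logistic regression, the same rule attains Nesterov's rate $\widetilde O(N^{-2})$. For convex functions with a minimizer and a Lipschitz third derivative, it attains $\widetilde O(N^{-3/2})$. These bounds do not depend on the dimension.

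**Keywords.** Steepest descent, Armijo condition, adaptive restart, Chebyshev step sizes, non-convex optimization, Kurdyka–Łojasiewicz property.

## 1. INTRODUCTION

Many learning and estimation problems take the form
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ may be non-convex and has an $L$-Lipschitz gradient. The oldest method for (1.1) is steepest descent,
$$x_{k+1}=x_k-t_k\nabla f(x_k),\tag{1.2}$$
and its standard safeguard is the Armijo condition [5]
$$f(x_{k+1})\le f(x_k)-\frac{t_k}{2}\|\nabla f(x_k)\|^2.\tag{1.3}$$
The step $t_k=1/L$ always satisfies (1.3). It reaches $\|\nabla f\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations and gives an objective gap of $O(1/N)$ on convex problems.

Practical methods try much longer steps under a monitor. Eiamniran, Cholamjiak, and Yao [10] develop this idea for composite objectives $F$. Their HA-AIPG method forms a candidate $w$ from a spectral trial step and accepts it when
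$$F(w)\le F(x_k)-c\|w-x_k\|^2,\qquad F(w)\le F(v_{k+1}),\tag{1.4}$$
where $v_{k+1}$ comes from a short reference step. If no candidate passes, the method falls back and restarts. Their experiments, all without a nonsmooth regularizer, show large gains over the reference step. Their proved rates are those of the reference step, and [10, Remark 4.4] leaves open whether long steps are accepted often.

This raises a basic question. *Can long steps that must pass a descent test accelerate the method, and by how much?*

The known routes to acceleration do not answer it. Momentum methods change the direction in (1.2). Long-step schedules keep the direction but allow the objective to increase. We keep both (1.2) and (1.3) and obtain the following bounds with a single rule. The gradient is $L$-Lipschitz throughout, and a minimizer is assumed to exist in the convex cases.

| Objective | Quantity | Step $1/L$ | This paper |
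|---|---|---|---|
| Non-convex, bounded below, $\nu$-Hölder Hessian | evaluations to reach $\Vert\nabla f\Vert\le\varepsilon$ | $O(\varepsilon^{-2})$ | $\widetilde O(\varepsilon^{-\frac{4+3\nu}{2+2\nu}})$ |
| Convex, quasi-self-concordant | objective gap | $O(N^{-1})$ | $\widetilde O(N^{-2})$ |
| Convex, Lipschitz third derivative | objective gap | $O(N^{-1})$ | $\widetilde O(N^{-3/2})$ |
| Convex, Lipschitz Hessian | objective gap | $O(N^{-1})$ | $\widetilde O(N^{-4/3})$ |

The exponents in the first two rows equal those of the best momentum methods. We prove that the first is optimal among all nonnegative step sizes. The second is already optimal on quadratics [18]. We do not claim that the last two are optimal. For Lipschitz Hessians we also improve the sublinear Kurdyka–Łojasiewicz (KL) rate of [10, Corollary 4.12], for every KL exponent in $(1/2,1)$. We know of no published rule that attains these rates without momentum and with descent at every step.

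The trial steps are Chebyshev steps raised to a power slightly below one. This shortens each step by at most a constant factor but damps the errors caused by a varying Hessian. A rejection then shows either that the objective has decreased substantially or that the gradient has moved in a way that cannot be repeated often. Rejections are therefore rare.

## 2. PRELIMINARIES AND RELATED WORK

### 2.1. Notation and preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced operator norms. Except in (1.4) and Section 5, $C$ and $c$ are positive absolute constants that may change from line to line. The notation $\widetilde O$ hides logarithmic factors.

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable and bounded below, and $\nabla f$ is $L$-Lipschitz.

For a symmetric matrix $A$, write $u=u^++u^-$ for the orthogonal decomposition along its nonnegative and negative eigenvalues. For $\tau>0$, define
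$$\|u\|_{A,\tau}=\frac{\|u\|}{\tau}+\|Au^+\|,\qquad J_A(u)=\|u^+\|^2-\|u^-\|^2.$$
The first expression is a norm. If $A\succeq0$, then $J_A(u)=\|u\|^2$ and
$$\langle Au,u\rangle\le\|u\|\,\|Au\|\le\frac\tau4\|u\|_{A,\tau}^2.\tag{2.1}$$

### 2.2. Acceleration and adaptive restart

Nesterov's method attains $O(N^{-2})$ on convex problems [18], and adaptive restart was proposed in [20]. For non-convex functions with a Lipschitz Hessian, momentum gives $\widetilde O(\varepsilon^{-7/4})$ [7], and restart removes the logarithm [15]. Marumo and Takeda [16] obtain the exponent $(4+3\nu)/(2+2\nu)$ for Hölder Hessians.

For deterministic first-order methods and Lipschitz Hessians, [9] proves the lower bound $\Omega(\varepsilon^{-12/7})$, and [27] reports the exponent $7/4$. Our lower bound concerns a different model: the direction is fixed by (1.2), but the steps may depend on all of $f$.

### 2.3. Long steps without momentum

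Long steps can improve (1.2) on smooth convex functions [11]. The silver schedule gives the exponent $\log_2(1+\sqrt2)\approx1.2716$ [3], which is optimal for predetermined schedules [12]. Adaptive and random schedules reach slightly larger exponents, below $1.28$ [28, 29]. These results need no Hessian regularity and do not enforce descent.

Full acceleration is known for random steps on separable functions [4] and for large steps in logistic regression with linearly separable data [25]. Both allow the objective to increase. Armijo searches can also exploit a decreasing local Lipschitz constant [24], which is a different mechanism from ours.

### 2.4. Spectral and Chebyshev step sizes

On quadratics, Chebyshev steps are optimal [26]. Related spectral and randomly relaxed rules are studied in [21, 22]. We use the Lebedev–Finogenov ordering [14] in reverse. Agarwal, Goel, and Zhang [2] analyze such orderings under additive noise.

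The factorization (4.6) below and the bound on undamped initial products belong to this literature. The new ingredients are the fractional power in (3.1), the control of errors that feed back on themselves, and the counting of rejections.

## 3. MAIN RESULTS: THE MONITORED CHEBYSHEV FRAMEWORK

### 3.1. Trial step-size selection

Start with the list $R_0=(1/2)$. Obtain $R_{k+1}$ from $R_k$ by replacing each entry $r$ with the ordered pair
$$\frac{1+\sqrt{1-r}}2,\qquad\frac{1-\sqrt{1-r}}2.$$
For $K\ge1$, the list $R_K=(r_1,\dots,r_{2^K})$ is an ordering of the Chebyshev nodes in $(0,1)$. Define
$$h_j=r_j^{-(1-\alpha)},\qquad\alpha=\frac1{4K},\qquad1\le j\le2^K.\tag{3.1}$$

### 3.2. The algorithm

**Algorithm 1: Monitored Chebyshev Descent**

*Input:* $x_0$ and $L$. Set $k=0$.

1. Set $\gamma=\|\nabla f(x_k)\|$ and $K=\lceil\log_2(k+2)\rceil$. Stop if $\gamma=0$.
2. For $j=1,\dots,2^K$:
   - (a) Set $t=h_j/(2L)$ and $z=x_k-t\nabla f(x_k)$.
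   - (b) If $f(z)>f(x_k)-\frac t2\|\nabla f(x_k)\|^2$, discard $z$ and go to Step 1.
   - (c) Set $x_{k+1}=z$ and $t_k=t$, and increase $k$ by one.
   - (d) If $\|\nabla f(x_k)\|\notin[\gamma/2,2\gamma]$, go to Step 1.
3. Go to Step 1.

### 3.3. Selection and restart

An *epoch* is the work between two visits to Step 1. It is *interrupted* if it ends in (b) or (d), and *complete* otherwise.

Since $r_1\ge1/2$, the first trial of an epoch has $t\le1/L$ and is always accepted. It plays the role of the reference step. An epoch contains at most one rejection, so $N$ iterations use at most $2N+1$ function values and $N+1$ gradients.

Every accepted step satisfies (1.3) with $t_k\ge1/(2L)$. The classical guarantees therefore hold without any Hessian regularity.

## 4. THEORETICAL ANALYSIS

### 4.1. Regularity assumptions

**Assumption 4.1.** In addition to Assumption 2.1, one of the following holds with some $M>0$.

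- **(A)** For some $\nu\in(0,1]$ and all $x,y$, we have $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu$.
- **(B)** The function $f$ is convex and $C^3$, and $D^3f$ is $M$-Lipschitz.
- **(C)** The function $f$ is convex, $C^3$, and quasi-self-concordant [6]: for all $x,u,w$,
$$|D^3f(x)[w,u,u]|\le M\|w\|\langle\nabla^2f(x)u,u\rangle.$$

In these three cases define, respectively,
$$H(\varepsilon)=(M\varepsilon^\nu)^{-1/(1+\nu)},\qquad H(\varepsilon)=(M\varepsilon^2)^{-1/3},\qquad H(\varepsilon)=(M\varepsilon)^{-1}.\tag{4.1}$$
Algorithm 1 uses none of $M$, $\nu$, and $\varepsilon$, and does not need to know which case holds.

In the convex cases the Hessian is stable in a relative sense. Related stability properties are used for Newton's method in [13].

**Lemma 4.2.** *Put $(b,\widehat M)=(3/2,2\sqrt M)$ in case (B) and $(b,\widehat M)=(1,M)$ in case (C). Let $A=\nabla^2f(x)$, $\tau>0$, and $\omega=\widehat M\tau^b\|y-x\|_{A,\tau}$. If $\omega\le1$, then for all $u$,*
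$$\|(\nabla^2f(y)-A)u\|\le\omega\|u\|_{A,\tau}.$$

*Proof.* Let $s=y-x$ and $\|w\|=1$. If $S$ and $B$ are symmetric and $-B\preceq S\preceq B$, then
$$|\langle Ss,u\rangle|\le\langle Bs,s\rangle^{1/2}\langle Bu,u\rangle^{1/2}.\tag{4.2}$$

In case (C), $M\|s\|\le\omega\le1$. Gronwall's inequality gives $\nabla^2f(z)\preceq eA$ for $z\in[x,y]$. By (4.2) and (2.1),
$$|D^3f(z)[w,s,u]|\le\frac e4M\tau\|s\|_{A,\tau}\|u\|_{A,\tau}.$$
Integration along $[x,y]$ proves the claim.

In case (B), we use an observation from [19]. Expanding $\nabla^2f(x\pm tw)\succeq0$ gives
$$\pm D^3f(x)[w]\preceq B:=\frac At+\frac{Mt}2I\qquad(t>0).$$
Take $t=(M\tau)^{-1/2}$. By (2.1), $\langle Bu,u\rangle\le\frac34\sqrt M\tau^{3/2}\|u\|_{A,\tau}^2$. Hence (4.2) gives $\|D^3f(x)[s,u]\|\le\frac38\omega\|u\|_{A,\tau}$. The Taylor remainder is at most $\frac M2\|s\|^2\|u\|\le\frac18\omega^2\|u\|_{A,\tau}$. $\square$

### 4.2. Estimates for the trial steps

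Fix $K$, and let $2^{d(j)}$ be the largest power of two dividing $j$.

**Lemma 4.3.** *We have*
$$\tfrac12\,4^{-d(j)}\le r_j\le3\cdot4^{-d(j)},\qquad\tfrac16\,4^{d(j)}\le h_j\le2\cdot4^{d(j)}.\tag{4.3}$$
*Consequently, $h_j\le2j^2$ and $\sum_{j\le i}h_j\le4i^2$. Any $m$ consecutive steps include one of size at least $m^2/24$.*

*Proof.* Entries in odd positions lie in $[1/2,1)$. For $\phi\in(0,\pi/2)$, the second child of $\sin^2\phi$ is $\sin^2(\phi/2)$. Hence $r_j=\sin^2(2^{-d(j)}\phi)$ for some $\phi\in[\pi/4,\pi/2)$. The bounds on $r_j$ follow from $2^{-d}\sin\phi\le\sin(2^{-d}\phi)\le2^{-d}\phi$. Those on $h_j=r_j^\alpha/r_j$ follow from $1/2\le r_j^\alpha\le1$.

At most $i/2^d$ indices $j\le i$ have $d(j)=d$, which gives the bound on the sum. Finally, $m$ consecutive integers include a multiple of $2^{\lfloor\log_2m\rfloor}>m/2$. $\square$

For $0\le l<j\le2^K+1$, define
$$\Pi_{l,j}(\lambda)=\prod_{l<k<j}(1-\lambda h_k),\qquad h^*_{l,j}=\max_{l<k<j}h_k,\qquad P_i=\Pi_{0,i+1}.$$
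An empty product is one and an empty maximum is zero.

**Lemma 4.4.** *Let $\lambda\in[0,1]$. Then $|P_i(\lambda)|\le1$ for $0\le i\le2^K$, and*
$$(P_i(\lambda)-P_{i+1}(\lambda))^2\le CK\,(1-P_i(\lambda)^2),\qquad1\le i<2^K.\tag{4.4}$$
*Moreover,*
$$|\Pi_{l,j}(\lambda)|\le CK^5\,\frac{1+\lambda h^*_{l,j}}{(1+\lambda(j-l)^2)^2}.\tag{4.5}$$

*Proof.* Let $Q_k$ be the $k$-fold iterate of $y\mapsto4y(1-y)$. On $[0,1]$ it satisfies $0\le Q_k(y)\le\min\{1,4^ky\}$.

Consider a dyadic interval of indices $I=((p-1)2^k,p2^k]$, and let $\rho$ be the $p$-th entry of $R_{K-k}$. The entries of $R_K$ indexed by $I$ are the $2^k$ distinct roots of $Q_k=\rho$. Therefore
$$\prod_{i\in I}(1-y/r_i)=1-Q_k(y)/\rho.\tag{4.6}$$
Call $I$ *odd* if $p$ is odd. In that case $\rho\ge1/2$, so (4.6) has modulus at most one on $[0,1]$.

Put $y=\lambda^{1/(1-\alpha)}\le\lambda$, so that $\lambda h_k=(y/r_k)^{1-\alpha}$. For $u\ge0$ we have $|1-u^{1-\alpha}|\le|1-u|$. For $u\ge1$, concavity gives the stronger bound $(1-\alpha)|1-u|$. Hence
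$$|\Pi_{l,j}(\lambda)|\le(1-\alpha)^{q}\prod_{l<k<j}|1-y/r_k|,\qquad q=\#\{k\in(l,j):r_k\le y\}.\tag{4.7}$$

*Initial products.* The binary expansion of $i$ splits $(0,i]$ into odd dyadic intervals. Thus $|P_i|\le(1-\alpha)^q\le1$.

Let $i\ge1$ and $h^*=\max_{k\le i}h_k$. If $\lambda h^*\ge1$, then $q\ge1$. Otherwise $0\le P_i\le1-\lambda h^*$. In both cases,
$$1-|P_i|\ge\alpha\min\{1,\lambda h^*\}.$$
Lemma 4.3 gives $h_{i+1}\le192h^*$, so $|P_i-P_{i+1}|\le\min\{2,192\lambda h^*\}$. This proves (4.4).

*General products.* Put $m=j-l$. We first show that
$$\prod_{l<k<j}|1-y/r_k|\le36(1+m\sqrt\lambda)(1+\lambda h^*_{l,j}).\tag{4.8}$$
For $l=0$ the product is at most one. For $l\ge1$, set $l_0=l$, $d_t=d(l_t)$, and $l_{t+1}=l_t+2^{d_t}$. Let $S$ be the last index with $l_S<j$. The numbers $d_t$ increase strictly. The interval $(l_S,j-1]$ has length less than $2^{d_S}$, so it splits into odd dyadic intervals and contributes at most one. We may thus assume $S\ge1$.

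For $t<S$, the interval $(l_t,l_{t+1}]$ is dyadic, and (4.3) gives $1/\rho\le2\cdot4^{d_{t+1}-d_t}$. With $u_t=\max\{1,4^{d_t}y\}$, its contribution is at most
$$\max\{1,\;2\cdot4^{d_{t+1}}y/u_t\}.$$
This is at most $2u_{t+1}/u_t$, and it equals one if $4^{d_{t+1}}y\le1/2$. The whole product is therefore at most $2^{s}u_S$, where $s$ counts the indices $1\le t\le S$ with $4^{d_t}y>1/2$.

Since $2^{d_t}\le m$ for $t<S$, we have $2^s\le4\max\{1,m\sqrt{2y}\}$. Also $u_S\le1+6\lambda h^*_{l,j}$ by (4.3). This proves (4.8).

If $\lambda m^2\le4$, then (4.5) follows at once. Otherwise $\lambda\ge4^{-K}$, and so $y=\lambda\cdot\lambda^{1/(4K-1)}\ge\lambda/2$. The least power $2^d$ with $3\cdot4^{-d}\le y$ satisfies $2^d\le5/\sqrt\lambda$. Every multiple $k$ of $2^d$ has $r_k\le y$. Hence $q\ge m\sqrt\lambda/5-1$, and
$$(1-\alpha)^q\le Ce^{-m\sqrt\lambda/(20K)}\le CK^5(1+m\sqrt\lambda)^{-5}.$$
Together with (4.7) and (4.8), this proves (4.5). $\square$

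An error made at one step creates new errors at later steps. The next lemma bounds the total weight of all such chains.

**Lemma 4.5.** *For every $r\ge1$,*
$$\sum_{0=j_0<j_1<\dots<j_r\le2^K}\ \prod_{t=1}^r\frac{h_{j_t}}{(j_t-j_{t-1})^2}\le(28K)^r.$$

*Proof.* Use $h_j\le2\cdot4^{d(j)}$ and fix the values $d_t=d(j_t)$ for $1\le t\le r$. There are at most $(2K)^r$ choices. It suffices to show that, for each choice, the sum of $\prod_t4^{d_t}(j_t-j_{t-1})^{-2}$ is at most $7^r$.

We use induction on $r$. Choose $t\ge1$ with $d_t$ minimal, and sum over $j_t$ with the other indices fixed. The gaps next to $j_t$ are positive multiples of $2^{d_t}$.

If $t=r$, the last factor sums to at most $\pi^2/6$. If $t<r$, use $(uv)^{-2}\le2(u^{-2}+v^{-2})(u+v)^{-2}$ to obtain
$$\sum_{j_t}\frac{4^{d_t}}{(j_t-j_{t-1})^2(j_{t+1}-j_t)^2}\le\frac{2\pi^2/3}{(j_{t+1}-j_{t-1})^2}.$$
In both cases we are left with at most $7$ times a sum of the same form with $r-1$ indices. $\square$

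### 4.3. Progress at an interruption

Replacing $f$ by $f/(2L)$ does not change the iterates. In this subsection we therefore take $L=1/2$, so that the trial steps are $h_j$.

Consider an epoch interrupted at its $i$-th trial. Renumber its points as $x_0,\dots,x_i$, including the last trial point even if it is rejected. With $g_j=\nabla f(x_j)$ and $\gamma=\|g_0\|$,
$$x_j=x_{j-1}-h_jg_{j-1}\quad(1\le j\le i),\qquad\gamma/2\le\|g_j\|\le2\gamma\quad(j<i).$$
Let $g_{\rm end}$ be the gradient at the last accepted point, and put $\tau=i^2$.

**Lemma 4.6.** *There is an absolute constant $c_0>0$ with the following property. Let $A$ be symmetric with $\|A\|\le1$, and let $0<\delta\le c_0K^{-13}$. Suppose that*
$$\|(\nabla^2f(y)-A)u\|\le\delta\|u\|_{A,\tau}\tag{4.9}$$
*for all $u$ and all $y\in\mathcal B=\{y:\|y-x_0\|_{A,\tau}\le12\gamma\}$. Then*
$$J_A(g_{\rm end})\le J_A(g_0)-c\gamma^2/K.$$

*Proof.* Define $e_j=g_j-(I-h_jA)g_{j-1}$. Then
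$$g_{j-1}^+=P_{j-1}(A)g_0^++\sum_{1\le l<j}\Pi_{l,j}(A)e_l^+.\tag{4.10}$$
Only eigenvalues in $[0,1]$ enter this identity.

*Step 1: the errors are small while the points stay in $\mathcal B$.* Suppose that $x_0,\dots,x_p\in\mathcal B$, where $p\le i$. The set $\mathcal B$ is convex. Integrating (4.9) along each step gives
$$\|e_j\|\le\delta\big(2\gamma h_j/\tau+h_j\|Ag_{j-1}^+\|\big),\qquad1\le j\le p.\tag{4.11}$$

On the index set $\{1,\dots,2^K\}$, define a vector $a$ and a strictly lower triangular matrix $Z$ by
$$a_j=\frac{h_j}{j^2},\qquad Z_{jl}=\frac{h_j}{(j-l)^2}\quad(l<j).$$
Let $\xi_j=\|e_j\|$ for $j\le p$ and $\xi_j=0$ otherwise. Write $B=CK^5\ge1$ for the factor in (4.5).

Let $1\le l<j$ and $m=j-l$. If $h^*_{l,j}=h_k$ with $l<k<j$, then $h^*_{l,j}/m^2\le Z_{kl}$ and, for $j\le2^K$, $h_j/m^2\le Z_{jk}$. Thus (4.5) gives
$$h_j\lambda|\Pi_{l,j}(\lambda)|\le Bh_j\Big(\frac1{m^2}+\frac{h^*_{l,j}}{m^4}\Big)\le B(Z+Z^2)_{jl}\qquad(j\le2^K)\tag{4.12}$$
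and
$$|\Pi_{l,j}(\lambda)|\le B\Big(1+\frac{h^*_{l,j}}{m^2}\Big)\le B\Big(1+\sum_kZ_{kl}\Big)\qquad(j\le2^K+1).\tag{4.13}$$
Since $h^*_{0,j}\le2j^2$, we also have $h_j\lambda|P_{j-1}(\lambda)|\le3Ba_j$.

Insert (4.10) and (4.12) into (4.11), and use $h_j/\tau\le a_j$. Componentwise,
$$\xi\le5\delta B\gamma\,a+\delta B(Z+Z^2)\xi.$$
Because $Z$ is nonnegative and nilpotent, iteration yields
$$\xi\le5\delta B\gamma\sum_{r\ge0}(\delta B)^r(Z+Z^2)^ra.$$
Lemma 4.5 states that $\mathbf 1^\top Z^ra\le(28K)^{r+1}$. For small $c_0$, it follows that
$$\mathbf 1^\top(I+Z)\xi\le10\delta B\gamma(28K)^2\sum_{r\ge0}\big(2\delta B(28K)^2\big)^r\le C\delta K^7\gamma.$$
By (4.13), with $\eta=C\delta K^{12}\le Cc_0/K$,
$$\sum_{l\le p}\|e_l\|\le\eta\gamma,\qquad\sum_{l\le p,\ l<j}\|\Pi_{l,j}(A)e_l^+\|\le\eta\gamma\quad(j\le2^K+1).\tag{4.14}$$
We take $c_0$ small enough that $\eta\le1/24$ and $\delta\le1/5$.

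*Step 2: the points stay in $\mathcal B$.* Suppose that $p<i$. Lemma 4.3 gives $\|x_{p+1}-x_0\|\le8\gamma\tau$. Moreover,
$$\begin{aligned}A(x_{p+1}-x_0)^+&=(I-h_{p+1}A)g_p^+-g_0^+-\sum_{l\le p}e_l^+\\&=(P_{p+1}(A)-I)g_0^++\sum_{l\le p}(\Pi_{l,p+2}(A)-I)e_l^+.\end{aligned}$$
By Lemma 4.4 and (4.14), its norm is at most $2\gamma+2\eta\gamma\le4\gamma$. Hence $x_{p+1}\in\mathcal B$.

By induction from $p=0$, (4.14) holds with $p=i$. On the negative spectral subspace, $I-h_jA$ does not decrease norms. For all $j\le i$, we therefore have
$$\|g_j^+-P_j(A)g_0^+\|\le\eta\gamma,\qquad\|g_j^-\|\ge\|g_0^-\|-\eta\gamma.\tag{4.15}$$
In particular,
$$\|g_j^+\|^2\le\|P_j(A)g_0^+\|^2+3\eta\gamma^2,\qquad\|g_j^-\|^2\ge\|g_0^-\|^2-2\eta\gamma^2.\tag{4.16}$$

*Step 3: interruption in (d).* Here $g_{\rm end}=g_i$. If $\|g_i\|>2\gamma$, then
$$J_A(g_i)=2\|g_i^+\|^2-\|g_i\|^2\le J_A(g_0)+6\eta\gamma^2-3\gamma^2.$$
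If $\|g_i\|<\gamma/2$, then
$$J_A(g_i)=\|g_i\|^2-2\|g_i^-\|^2\le J_A(g_0)+4\eta\gamma^2-\tfrac34\gamma^2.$$
Both imply the claim.

*Step 4: interruption in (b).* Here $i\ge2$ and $g_{\rm end}=g_{i-1}=:g$. By Taylor's theorem, rejection implies $h_i\langle\nabla^2f(y)g,g\rangle>\|g\|^2$ for some $y\in[x_{i-1},x_i]$. Using (4.9), $h_i\le2\tau$, and $\langle Ag,g\rangle\le\|Ag^+\|\|g\|$, we get
$$\|g\|<(1+\delta)h_i\|Ag^+\|+2\delta\|g\|.$$
Thus $h_i\|Ag^+\|\ge\|g\|/2\ge\gamma/4$.

Since $h_iAg^+=g_{i-1}^+-g_i^++e_i^+$, estimates (4.14) and (4.15) give
$$\|(P_{i-1}-P_i)(A)g_0^+\|\ge\gamma/4-3\eta\gamma\ge\gamma/8.$$
By (4.4), $\|P_{i-1}(A)g_0^+\|^2\le\|g_0^+\|^2-c\gamma^2/K$, where $c$ does not depend on $c_0$. Now (4.16) yields
$$J_A(g)\le J_A(g_0)-c\gamma^2/K+5\eta\gamma^2.$$
Since $\eta\le Cc_0/K$, a final decrease of $c_0$ completes the proof. $\square$

### 4.4. The accelerated iteration bound

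**Theorem 4.7.** *Let Assumption 4.1 hold, and let $\{x_k\}$ be generated by Algorithm 1. Suppose that $N_0<N$, $\varepsilon>0$, and*
$$\|\nabla f(x_k)\|\ge\varepsilon\quad(N_0\le k<N),\qquad f(x_{N_0})-f(x_N)\le\Delta.$$
*Put $T=\Delta/\varepsilon^2$, $H=H(\varepsilon)$, and $\ell=\log(3+N+LT)$. Then*
$$N-N_0\le C\ell^8\Big(\sqrt{LT}+T\sqrt{L/H}\Big).\tag{4.17}$$

*Proof.* Both $LT$ and $LH$ are unchanged when $f$ is multiplied by a positive constant, so take $L=1/2$. Then $t_k\ge1$. Summing (1.3) over $N_0\le k<N$ gives $\sum t_k\|\nabla f(x_k)\|^2\le2\Delta$. In this range, therefore,
$$\sum t_k\le2T,\qquad\sum\|x_{k+1}-x_k\|\le2T\varepsilon,\qquad\|\nabla f(x_k)\|^2\le2T\varepsilon^2.\tag{4.18}$$

Let $E$ be the number of epochs that contribute a step to this range. If an epoch contributes $m$ steps, their sum is at least $m^2/24$. The Cauchy–Schwarz inequality gives
$$N-N_0\le\sqrt{48ET}.\tag{4.19}$$
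It remains to bound $E$. We set aside the first and last of these epochs.

Every remaining epoch has $K\le C\ell$. Choose $\delta=c\ell^{-13}$ so that $\delta\le c_0K^{-13}$ for all of them. A complete epoch at least doubles $k+2$, so at most $C\ell$ epochs are complete.

An epoch interrupted at trial $i$ accepts at least $i/2$ steps. By Lemma 4.3, with $\tau=i^2$, it satisfies
$$\text{objective decrease}\ge\tau\gamma^2/768,\qquad\text{path length}\ge\tau\gamma/192.\tag{4.20}$$

*Cases (B) and (C).* Call an interrupted epoch *regular* if $12\widehat M\tau^b\gamma\le\delta$. Let $A$ be the Hessian at its starting point. Lemma 4.2 gives (4.9), so Lemma 4.6 applies with $J_A=\|\cdot\|^2$.

Any other interrupted epoch satisfies
$$\tau\gamma^2\ge c\delta\,\widehat M^{-1/b}\gamma^{2-1/b}\ge c\delta\varepsilon^2H.$$
By (4.20), there are at most $CT/(\delta H)$ of these.

*Case (A).* Put $\varrho=c'\delta\varepsilon H$, where $c'$ is a small absolute constant. Then $M\varrho^{1+\nu}\le c'\delta\varepsilon$. Group the epochs by $\lfloor s/\varrho\rfloor$, where $s$ is the path length from $x_{N_0}$ to the start of the epoch. For each group, let $A$ be the Hessian at the start of its first epoch.

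Call an interrupted epoch *regular* if its path length is at most $\varrho$. For such an epoch, (4.20) gives $\tau\varepsilon\le\tau\gamma\le192\varrho$. Every $y\in\mathcal B$ is therefore within $C\varrho$ of the point defining $A$, and
$$\|\nabla^2f(y)-A\|\le CM\varrho^\nu\le Cc'\delta\varepsilon/\varrho\le\delta/\tau$$
for small $c'$. Lemma 4.6 applies, with the same $J_A$ throughout the group.

By (4.18), the number of groups and the number of other interrupted epochs are both at most $1+CT/(\delta H)$.

*Counting.* In every case there are at most $C(\ell+T/(\delta H))$ epochs that are not regular. The regular ones form at most $C(\ell+T/(\delta H))$ runs of consecutive epochs with a common function $J_A$.

Within a run, let $J$ be the value of $J_A$ at the gradient that starts an epoch. Since $\gamma^2\ge\max\{|J|,\varepsilon^2\}$, Lemma 4.6 gives
$$J_{\rm next}\le J-\frac c\ell\max\{|J|,\varepsilon^2\}.$$
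Also $|J|\le2T\varepsilon^2$ by (4.18). Thus $J$ shrinks geometrically while it exceeds $\varepsilon^2$, crosses $[-\varepsilon^2,\varepsilon^2]$ in $C\ell$ epochs, and then grows geometrically in modulus. A run has at most $C\ell\log(2+T)\le C\ell^2$ epochs.

It follows that $E\le C\ell^{15}(1+T/H)$. Substitution in (4.19) proves (4.17). $\square$

### 4.5. Stationarity, convex rates, and KL rates

**Corollary 4.8.** *In case (A), let $\Delta=f(x_0)-\inf f$. Algorithm 1 reaches $\|\nabla f(x_k)\|\le\varepsilon$ within*
$$C\log^8\!\Big(3+\frac{L\Delta}{\varepsilon^2}\Big)\left(\frac{\sqrt{L\Delta}}\varepsilon+\Delta\sqrt L\,M^{\frac1{2+2\nu}}\,\varepsilon^{-\frac{4+3\nu}{2+2\nu}}\right)$$
*iterations. For $\nu=1$, the second term is $\Delta L^{1/2}M^{1/4}\varepsilon^{-7/4}$.*

*Proof.* If the first $N$ gradients have norm above $\varepsilon$, then (1.3) gives $N\le4LT$. Apply Theorem 4.7 with $N_0=0$. $\square$

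**Corollary 4.9.** *Let Assumption 4.1 hold, and let $f$ be convex with a minimizer $x^*$. Put $R=\|x_0-x^*\|$, $\Delta_k=f(x_k)-f(x^*)$, and $\widetilde N=N/\log^8(N+2)$. For $N\ge1$,*
$$\Delta_N\le\frac{CLR^2}{\widetilde N^2}+C\begin{cases}LMR^3\,\widetilde N^{-2},&\text{in case (C)},\\ L^{3/4}M^{1/4}R^{5/2}\,\widetilde N^{-3/2},&\text{in case (B)},\\ L^{2/3}M^{1/3}R^{7/3}\,\widetilde N^{-4/3},&\text{in case (A) with }\nu=1.\end{cases}$$
*In case (C), suppose also that $f$ is $\mu$-strongly convex, and put $\kappa=L/\mu$. If $\Delta_N>0$, then*
$$N\le C\sqrt\kappa\,\log^8(3+N+\kappa)\left(1+\log\frac{\Delta_0}{\Delta_N}+\Big(\frac{M^2\Delta_0}\mu\Big)^{1/4}\right).\tag{4.21}$$

*Proof.* Convexity and (1.3) give
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2t_k\Delta_{k+1}.$$
Hence $\|\nabla f(x_k)\|\ge\Delta_k/R$. For the first claim we may assume $\Delta_N>LR^2/N^2$.

For $D=2^p\Delta_N$ with $p\ge0$, the indices $k<N$ with $\Delta_k\in[D,2D)$ form an interval. Apply Theorem 4.7 to it with $\Delta=2D$ and $\varepsilon=D/R$. Here $\ell\le C\log(N+2)$. Both terms of (4.17) are negative powers of $D$, so summation over $p$ gives
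$$\widetilde N\le C\left(\sqrt{\frac{LR^2}{\Delta_N}}+\frac{R^2}{\Delta_N}\sqrt{\frac L{H(\Delta_N/R)}}\right).$$
Insert (4.1) and solve for $\Delta_N$.

Under strong convexity, use $\varepsilon=\sqrt{2\mu D}$ instead. Then $T=1/\mu$, and the interval contains at most $C\ell^8\sqrt\kappa\,(1+(M^2D/\mu)^{1/4})$ indices. Summing over $D\le\Delta_0$ gives (4.21). $\square$

**Corollary 4.10.** *Let case (A) hold with $\nu=1$. Suppose that $\{x_k\}$ is infinite and has an accumulation point $x^*$. Suppose also that, for some $\beta>0$ and $\theta\in(1/2,1)$,*
$$\|\nabla f(x)\|\ge\beta(f(x)-f(x^*))^\theta$$
*for all $x$ near $x^*$ with $f(x)>f(x^*)$. Then $\{x_k\}$ has finite length and converges to the stationary point $x^*$. Moreover,*
$$f(x_N)-f(x^*)=\widetilde O(N^{-p}),\qquad p=\begin{cases}2/(2\theta-1),&\theta\le2/3,\\4/(7\theta-4),&\theta>2/3.\end{cases}$$
*The implied constant may depend on $f$ and $x_0$.*

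*Proof.* Put $\Delta_k=f(x_k)-f(x^*)$, which decreases strictly to zero. By (1.3), $\nabla f(x_k)\to0$. When $x_k$ is near $x^*$, concavity and (1.3) give
$$\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge\tfrac12(1-\theta)\beta\|x_{k+1}-x_k\|.$$
As in [1], summing from an iterate sufficiently close to $x^*$ shows that the sequence stays near $x^*$ and has finite length.

For the tail of the sequence, apply Theorem 4.7 to the intervals on which $\Delta_k\in[D,2D)$, with $\varepsilon=\beta D^\theta$ and $D\le1$. Each contains
$$O\big(\ell^8(D^{1/2-\theta}+D^{1-7\theta/4})\big)=O(\ell^8D^{-1/p})$$
indices. If $\Delta_N\ge N^{-p}$, then $\ell=O(\log N)$, and summation gives $N=O(\Delta_N^{-1/p}\log^8N)$. $\square$

In both ranges, $p$ exceeds the exponent $1/(2\theta-1)$ of [10, Corollary 4.12].

### 4.6. Optimality among all nonnegative step sizes

The construction below combines a chain function of the type used in [8] with a quadratic. Quadratics are used in a similar way in [23] to limit the number of long steps.

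**Theorem 4.11.** *Let $L,M,\Delta,\varepsilon>0$ and $\nu\in(0,1]$. Put $T=\Delta/\varepsilon^2$ and $H=(M\varepsilon^\nu)^{-1/(1+\nu)}$. Assume that $LH\ge2$ and $T\ge CH\log(LH)$, which holds for all sufficiently small $\varepsilon$. Then, in sufficiently high dimension, there are a function $f$ satisfying case (A) and a point $x_0$ with $f(x_0)-\inf f\le\Delta$ such that every sequence (1.2) with $t_k\ge0$ obeys*
$$\|\nabla f(x_N)\|\le\varepsilon\quad\Longrightarrow\quad N\ge cT\sqrt{L/H}=c\,\Delta\sqrt L\,M^{\frac1{2+2\nu}}\varepsilon^{-\frac{4+3\nu}{2+2\nu}}.$$

*Proof.* Fix a smooth nondecreasing function $\Psi$ equal to zero on $(-\infty,1/2]$ and to one on $[1,\infty)$. Put $\Phi=2+\arctan$ and
$$G(y)=-\sum_{i=1}^m\Psi(y_{i-1})\Phi(y_i),\qquad y_0:=1.$$
Then $-4m\le G\le0$ and $\partial_iG\le0$. Each variable occurs in at most two terms. Hence an absolute constant $c_1\ge1$ bounds $|\partial_iG|$, $\|\nabla^2G\|$, and $\|D^3G\|$.

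Set $\varrho=8c_1\varepsilon H$, $m=\lfloor T/(256c_1H)\rfloor$, and $D=\lceil T\sqrt{L/H}\rceil$. Let $\lambda_1,\dots,\lambda_D$ be the Chebyshev nodes of $[1/H,L]$. Define
$$f(y,z)=4\varepsilon\varrho\,G(y/\varrho)+\frac12\sum_{l=1}^D\lambda_lz_l^2,$$
and start from $y=0$ and $z_l=\sqrt{\Delta/(LD)}$.

Each part contributes at most $\Delta/2$ to the initial gap. The Hessian of the first part has norm at most $1/(2H)\le L$. Between points at distance $s$, it changes by at most
$$\frac1{2H}\min\{2,s/\varrho\}\le\frac{(s/\varrho)^\nu}H\le Ms^\nu.$$
Thus $f$ has the required regularity. Now suppose that $\|\nabla f(x_N)\|\le\varepsilon$.

*The chain forces a large sum of steps.* Along the iteration, the coordinates $y_i$ are nonnegative and nondecreasing. If some $y_i<\varrho$ with $i\ge1$, the first such index has $\partial f/\partial y_i\le-2\varepsilon$. Hence all $m$ coordinates are at least $\varrho$ at iteration $N$.

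Let $k_0=0$, and let $k_i$ be the first iteration with $y_i>\varrho/2$. The coordinate $y_{i+1}$ is zero up to iteration $k_i$, and step $k$ increases it by at most $4c_1\varepsilon t_k$. Therefore $\sum_{k_i\le k<k_{i+1}}t_k>H$ for $0\le i<m$. The polynomial $P(\lambda)=\prod_{k<N}(1-t_k\lambda)$ thus satisfies
$$P(-1/H)\ge2^m.\tag{4.22}$$

*The quadratic limits this growth.* We may assume $N<D$. The bound on the $z$-gradient gives
$$\frac1D\sum_lP(\lambda_l)^2\le\frac{LH^2}T\le LH.$$
Expand $P$ in the Chebyshev basis of $[1/H,L]$. By discrete orthogonality, its squared coefficients sum to at most $2LH$.

Under the affine map of $[1/H,L]$ onto $[-1,1]$, the image of $-1/H$ has modulus $\zeta=1+4/(LH-1)$. Also $\operatorname{arccosh}\zeta\le\sqrt{2(\zeta-1)}\le4/\sqrt{LH}$. With $u=N/\sqrt{LH}$, the Cauchy–Schwarz inequality gives
$$P(-1/H)\le\sqrt{2(N+1)LH}\;e^{4u}.$$
Combining this with (4.22) and $N+1\le(1+u)\sqrt{LH}$ yields
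$$m\log2\le5u+2\log(LH).$$
The assumption on $T$ now implies $u\ge cT/H$. $\square$

## 5. APPLICATION TO LOGISTIC REGRESSION

We report no numerical experiments, but Corollary 4.9 applies directly to the convex benchmark of [10, Section 5.3]:
$$f(x)=\frac1m\sum_{i=1}^m\Big(\log(1+e^{a_i^\top x})-y_ia_i^\top x\Big)+\frac\mu2\|x\|^2.$$
The function $\phi(s)=\log(1+e^s)$ satisfies $|\phi'''|\le\phi''$. Hence case (C) holds with $M=\max_i\|a_i\|$, whether or not the data are separable. By (4.21), apart from an initial cost, Algorithm 1 needs $\widetilde O(\sqrt{L/\mu})$ iterations for each halving of the objective gap.

The form of the descent test matters here. For convex $f$, a step of length $s$ from $x$ decreases the objective by at most $s\|\nabla f(x)\|$. If it also passes the first test in (1.4), the decrease is at most $\|\nabla f(x)\|^2/c$. On $f(x)=\mu x^2/2$, each such step leaves at least the fraction $1-2\mu/c$ of the gap. When $c$ is a fixed multiple of $L$, that test forces order $L/\mu$ iterations, however the trial is generated. The Armijo test avoids this obstruction because its modulus $1/(2t_k)$ decreases as the step grows.

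## 6. CONCLUSION

Under Hessian regularity, monitored long steps accelerate steepest descent without momentum and without any increase of the objective. Up to logarithmic factors, one rule attains Nesterov's rate on convex quasi-self-concordant problems with a minimizer. On non-convex problems with a Hölder Hessian, the same rule attains the best complexity available to any nonnegative step sizes.

The analysis assumes exact evaluations, a known $L$, and no nonsmooth term. The constants and the power of the logarithm have not been optimized. Extending the method to proximal steps and finding the optimal convex exponents in cases (A) and (B) are left open.

## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[2] N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. In *International Conference on Machine Learning*, 2021.

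[3] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.

[4] J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.

[5] L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, 16(1):1–3, 1966.

[6] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

[7] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. In *International Conference on Machine Learning*, 2017.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

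[9] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: First-order methods. *Mathematical Programming*, 185:315–355, 2021.

[10] N. Eiamniran, P. Cholamjiak, and J.-C. Yao. A hybrid adaptive restart framework for accelerated inexact proximal gradient methods in non-convex optimization. *Journal of Decision Making and Healthcare*, 2026.

[11] B. Grimmer. Provably faster gradient descent via long steps. arXiv:2307.06324, 2023.

[12] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

[13] S. P. Karimireddy, S. U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

[14] V. I. Lebedev and S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Computational Mathematics and Mathematical Physics*, 11(2):155–170, 1971.

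[15] H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *Journal of Machine Learning Research*, 24(157):1–37, 2023.

[16] N. Marumo and A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. *Mathematical Programming*, 2025.

[17] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004. The lower bound for quadratics goes back to [17].

[19] Y. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Mathematical Programming*, 186:157–183, 2021.

[20] B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Foundations of Computational Mathematics*, 15(3):715–732, 2015.

[21] L. Pronzato and A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. *Computational Optimization and Applications*, 50:597–617, 2011.

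[22] M. Raydan and B. F. Svaiter. Relaxed steepest descent and Cauchy–Barzilai–Borwein method. *Computational Optimization and Applications*, 21:155–167, 2002.

[23] C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.

[24] S. Vaswani and R. Babanezhad. Armijo line-search can make (stochastic) gradient descent provably faster. In *International Conference on Machine Learning*, 2025.

[25] J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. In *Conference on Learning Theory*, 2024.

[26] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32:243–255, 1953.

[27] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. Preprint, 2026. Cited from memory and not used in any proof.

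[28] Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.

[29] On randomization in smooth convex optimization and beating the silver exponent. arXiv:2612.42935.
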